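\documentclass[a4paper]{article}
\usepackage{geometry}
\usepackage{times}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{definition}{Definition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]

\newcommand{\vol}{\operatorname{vol}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\HH}{\mathcal{H}}

\begin{document}

\title{The Complexity of Decoding Structural Information: Inapproximability, Compressible Graphs, and Low-Dimensional Data}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The {\it decoding information} of a graph is the largest amount of its uncertainty that an encoding tree can remove. Li \cite{L2020} defined learning as the maximization of this quantity, and proposed that the maximization can be carried out efficiently. In the present paper, we show that, unless ${\rm P}={\rm NP}$, no polynomial time algorithm decodes a {\it constant fraction} of the decoding information of every connected simple graph. For every large fixed $k$, the $k$-dimensional problem is NP-hard to approximate within $\Omega(k/\log k)$. Unless NP has algorithms of time $n^{O(\log n)}$, the unrestricted problem on $n$ vertices is hard to approximate within $\Omega(\log\log n/(\log\log\log n)^2)$. The proof turns the lack of an exact cover into the extinction of a critical branching process. We also prove two positive results. First, a sequence of connected simple graphs has compressing ratio bounded away from zero if and only if its random walks robustly have polynomially many positive eigenvalues bounded away from zero. The proof gives an $O(\log n/\log\log n)$-approximation. Second, for connected distance threshold graphs in a Euclidean space of fixed dimension, the decoding information equals Shannon's mutual information up to an additive constant, and a tree attaining this in expectation can be sampled efficiently.
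\end{abstract}

\section{Introduction}\label{sec:int}

Shannon's theory \cite{S1948} tells us how much of the uncertainty of one random variable is removed by knowing another. Brooks \cite{B2003} asked for a comparable theory of the information carried by a structure. Li and Pan \cite{LP2016} responded with the {\it structural entropy} $\HH(G)$ of a graph $G$. They encode the vertices by the leaves of a tree, and they charge a step of the random walk only for the part of the codeword that changes. Heuristics for minimizing this charge have been used in biology \cite{L+2018} and in many learning tasks; see the survey \cite{Su2025}.

Li \cite{L2020} built a model of learning on the difference
\[
\D(G)=\HH^1(G)-\HH(G),
\]
where $\HH^1(G)$ is the entropy of the stationary distribution. He called $\D(G)$ the {\it decoding information}, and $\rho(G)=\D(G)/\HH^1(G)$ the {\it compressing ratio}. In his model, a machine chooses both its data space and its encoding tree by maximizing decoding information. He proposed that this can be done efficiently by an encoding tree method, while noting that no guarantee was available. He also proposed to classify graphs by their compressibility.

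The closest earlier work concerns hierarchical clustering. Pan, Zheng and Fan \cite{PZF2021} wrote structural entropy as a logarithmic version of the cost of Dasgupta \cite{D2016}. Dasgupta's cost has no constant factor approximation under the small set expansion hypothesis \cite{CC2017,RP2016}. Its complement, the revenue of Moseley and Wang \cite{MW2017}, does have one: average linkage achieves a factor of $3$. The revenue pays $1-p$ for an edge whose smallest common cluster has relative size $p$, and the decoding information pays $\log(1/p)$, with size measured by volume. One might therefore expect a constant factor for decoding information as well. To our knowledge, neither a superconstant lower bound nor an approximation ratio $o(\log n)$ was known for it.

In the present paper, we prove the following results for connected simple graphs on $n$ vertices.

\begin{enumerate}
\item [(1)] {\it There is no constant factor approximation of decoding information, unless ${\rm P}={\rm NP}$} (Theorem \ref{thm:hard}).

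For trees of a large fixed height $k$, the hardness factor is $\Omega(k/\log k)$, even if the algorithm may output a tree of any height. If ${\rm NP}\not\subseteq{\rm DTIME}(n^{O(\log n)})$, the factor for unrestricted height is $\Omega(\log\log n/(\log\log\log n)^2)$. This is our main result.

\item [(2)] {\it Compressibility has a spectral characterization} (Theorems \ref{thm:alg} and \ref{thm:char}).

The corresponding polynomial time algorithm decodes at least a $2^{-500/\rho(G)}$ fraction of $\D(G)$, and its approximation ratio is always $O(\log n/\log\log n)$.

\item [(3)] {\it On distance threshold graphs in $\mathbb{R}^\ell$, encoding trees attain Shannon's limit} up to an additive $O(\ell\log(\ell+1))$ (Theorem \ref{thm:geo}).
\end{enumerate}

Result (1) is of a different kind from hardness of structural entropy minimization. On our hard graphs, the trivial tree already approximates $\HH(G)$ within a factor tending to $1$ as $k$ grows, although it decodes nothing.

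We organize the paper as follows. In Section \ref{sec:overview}, we give an overview of the reduction. In Section \ref{sec:def}, we recall the definitions. In Section \ref{sec:branch}, we prove a maximal inequality for branching processes built from set systems. In Section \ref{sec:hard}, we prove the main theorem. In Sections \ref{sec:spectral} and \ref{sec:geo}, we prove the positive results. In Section \ref{sec:limits}, we state the limitations of our results, and in Section \ref{sec:con}, we conclude.

\section{Overview of the Reduction}\label{sec:overview}

Suppose that a graph is a union of overlapping cliques. A partition decodes well if each vertex selects one of its cliques, and most members of a selected clique make the same selection. An exact cover achieves this perfectly. However, exact cover alone gives only a constant gap: if the cliques receive random priorities and each vertex selects its first clique, a constant fraction of the agreement survives. This is the correlated sampling of \cite{Br1997,KT2002}.

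Our gap comes from the requirement that the partitions of an encoding tree be {\it nested}.

\begin{enumerate}
\item [(i)] Each vertex of our graph is itself a ternary tree of options of depth $J$, with an independent element of a set system at every internal node. Each node stands for a clique containing the vertex.
\item [(ii)] The sizes and weights of the cliques are chosen so that all $J$ depths are worth the same amount.
\item [(iii)] Nestedness forces almost every vertex to select its cliques along a single path.
\item [(iv)] If an exact cover exists, every vertex has exactly one good continuation at every step, and it collects $J$ units.
\item [(v)] If the system is far from having an exact cover, the number of good continuations still has mean one, but it must fluctuate. A critical branching process with positive variance survives $r$ steps with probability $O(1/r)$. Hence a vertex collects only $O(\log J)$ units on average.
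\end{enumerate}

The estimate in (v) is modelled on Kolmogorov's theorem on critical branching; see \cite{AN1972}. Critical branching and recursive composition also underlie the lower bounds for group Steiner trees \cite{HKKSW2007,HK2003}. We need a version that holds for arbitrary fractional and history dependent selections, which is Lemma \ref{lem:max}.

\section{Decoding Information of Graphs}\label{sec:def}

Throughout, $G=(V,E)$ is a connected simple graph with $n\geq3$ vertices, and $\log$ has base $2$. We write $d_x$ for the degree of $x$, $\vol(A)=\sum_{x\in A}d_x$, and $\pi(A)=\vol(A)/\vol(V)$. Let $(X,Y)$ be a uniformly random ordered edge, and put
\[
e(A)=\Pr[X\in A,\ Y\in A],\qquad L=\log\vol(V).
\]

\subsection{Encoding trees}

\begin{definition} (Encoding tree and structural entropy \cite{LP2016})
An encoding tree $T$ is a rooted tree whose nodes $\alpha$ carry nonempty sets $T_\alpha\subseteq V$, called markers. The root carries $V$, the leaves carry singletons, and the markers of the two or more children of an internal node partition its marker. We put
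\[
\HH^T(G)=\sum_{\alpha\neq{\rm root}}\frac{g_\alpha}{\vol(V)}\log\frac{\vol(T_{\alpha^-})}{\vol(T_\alpha)},
\]
where $\alpha^-$ is the parent of $\alpha$, and $g_\alpha$ is the number of edges leaving $T_\alpha$. The minimum over $T$ is $\HH(G)$.
\end{definition}

\begin{definition} (Decoding information \cite{L2020})
Let $\HH^1(G)$ be the Shannon entropy of $\pi$, and let $\D^T(G)=\HH^1(G)-\HH^T(G)$.
\begin{enumerate}
\item [(1)] $\D(G)$ is the maximum of $\D^T(G)$ over all encoding trees.
\item [(2)] The $k$-dimensional decoding information $\D^k(G)$ is the maximum over trees of height at most $k$.
\item [(3)] The compressing ratios are $\rho(G)=\D(G)/\HH^1(G)$ and $\rho_k(G)=\D^k(G)/\HH^1(G)$.
\end{enumerate}
\end{definition}

Let $x\vee y$ be the smallest marker containing $x$ and $y$. The terms of $\HH^T(G)$ in which an ordered edge $(x,y)$ enters $T_\alpha$ telescope to $\log(\vol(x\vee y)/d_y)$. This gives the known formula \cite{L2020,PZF2021}
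\begin{equation}\label{eqn:D}
\D^T(G)=\E\log\frac1{\pi(X\vee Y)}=\int_0^L s_T(t)\,dt,\qquad s_T(t)=\Pr[\pi(X\vee Y)\leq2^{-t}].
\end{equation}
Here $s_T(t)$ is the sum of $e(A)$ over the maximal markers $A$ with $\pi(A)\leq2^{-t}$. A tree of height at most $2$ is a partition, and it decodes $\sum_Ae(A)\log(1/\pi(A))$. The pair $(X,Y)$ has entropy $L$, so
\begin{equation}\label{eqn:L}
L/2\leq\HH^1(G)\leq\log n\leq L.
\end{equation}

An {\it $\alpha$-approximation} is a deterministic polynomial time algorithm that outputs a tree $T$ with $\D^T(G)\geq\D(G)/\alpha$.

\subsection{How much a hierarchy can gain}

\begin{proposition} (Partitions and trees)\label{pro:flat}
\begin{enumerate}
\item [(1)] A partition that decodes at least $1/16$ can be found in polynomial time.
\item [(2)] $\D^k(G)\leq(k-1)\D^2(G)$, and $\D(G)\leq(16+\ln L)\,\D^2(G)$.
\end{enumerate}
\end{proposition}
\begin{proof}
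For (1). A partition decodes at least $\sum_Ae(A)(1-\pi(A))$. For a uniformly random bipartition, this sum has mean $\frac14\E[1-\pi(X)-\pi(Y)]$. Every edge $(x,y)$ has $d_x+d_y\leq|E|+1\leq\frac34\vol(V)$, so the mean is at least $1/16$. The method of conditional expectations finds such a bipartition.

For (2). The edges whose smallest common marker has depth $j$ contribute no more than the partition into the markers of depth $j$, completed by singletons. Only $1\leq j\leq k-1$ contribute. This proves the first bound. For the second, we have $t\,s_T(t)\leq\D^2(G)$ for all $t$. Hence Equation (\ref{eqn:D}) gives $\D(G)\leq1+\D^2(G)\ln L$, and we apply (1).
\end{proof}

\section{Exact Covers and Critical Branching}\label{sec:branch}

\subsection{Set systems}

\begin{definition} (Ternary system)
A ternary system is a set $U$ of $N$ elements with an indexed family $\mathcal S$ of nonempty subsets, such that each element lies in exactly three of them. We put $\nu(S)=|S|/N$.
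\begin{enumerate}
\item [(1)] The system is exact if some subfamily covers every element exactly once.
\item [(2)] It is $\gamma$-far if, for every subfamily, at least $\gamma N$ elements are not covered exactly once.
\end{enumerate}
\end{definition}

The next lemma is a standard consequence of the PCP theorem \cite{ALMSS1998,AS1998} and of gadgets in the style of Schaefer \cite{Sch1978}.

\begin{lemma} (Gap exact cover)\label{lem:pcp}
There is a constant $\gamma\in(0,1)$ such that it is NP-hard to distinguish exact ternary systems from $\gamma$-far ones.
\end{lemma}
\begin{proof}
By the PCP theorem, for some $\gamma_0>0$ it is NP-hard to distinguish satisfiable 3CNF formulas from those in which every assignment violates at least a $\gamma_0$ fraction of the clauses. Let $R$ say that exactly one of its three arguments is true. A clause $l_1\vee l_2\vee l_3$ holds if and only if
\[
R(\neg l_1,a,b),\qquad R(b,l_2,c),\qquad R(c,d,\neg l_3)
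\]
can be satisfied using new variables $a,b,c,d$. Replace each negated variable $\neg z$ here by a new variable $z'$, and add $R(z,z',f)$. Force $f$ to be false by $R(h,f,f')$, $R(h,f,f'')$ and $R(h,f',f'')$. All new variables are private to the clause.

Each clause gives at most nine constraints, each on three distinct variables without negations. Let the elements be the constraints, and let each occurring variable give the set of constraints in which it occurs. The lemma follows with $\gamma=\gamma_0/9$.
\end{proof}

We fix this $\gamma$, and put $\varphi(p)=p+p^2/4$ for $p\in[0,1]$.

\begin{lemma} (Loss in one generation)\label{lem:step}
In a $\gamma$-far ternary system, let $p_S\in[0,1]$ for $S\in\mathcal S$. Put $f(u)=1-\prod_{S\ni u}(1-p_S)$ and $p=\E_uf(u)$, where $u$ is uniform in $U$. Then
\[
\sum_S\nu(S)\varphi(p_S)\geq\varphi(p)+\frac{\gamma}{120}\,\varphi(p)^2.
\]
\end{lemma}
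\begin{proof}
For $x,y\in[0,1]$, we have
\[
\varphi(x+y-xy)\leq x+y-xy+\tfrac14(x+y)^2=\varphi(x)+\varphi(y)-\tfrac12xy.
\]
Let $o(u)$ be the product of the two largest numbers $p_S$ with $S\ni u$. Applying the inequality twice gives $\sum_{S\ni u}\varphi(p_S)\geq\varphi(f(u))+o(u)/2$. Averaging over $u$, we get
\begin{equation}\label{eqn:step}
\sum_S\nu(S)\varphi(p_S)\geq\varphi(p)+\E_u\Big[\tfrac14(f(u)-p)^2+\tfrac12o(u)\Big].
\end{equation}

Consider the subfamily $\{S:p_S\geq p/6\}$. If it does not cover $u$, then $f(u)\leq p/2$. If it covers $u$ at least twice, then $o(u)\geq p^2/36$. In both cases the bracket in (\ref{eqn:step}) is at least $p^2/72$. One of the two cases holds for at least $\gamma N$ elements. Since $p\geq\frac45\varphi(p)$, the lemma follows.
\end{proof}

\subsection{The tree of options}\label{subsec:options}

Fix a ternary system, a depth $J$, and positive integers $t_1,\dots,t_J$. For every element, fix an order of the three sets containing it.

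\begin{definition} (Labellings, names and cells)
Let $\Theta$ be the complete ordered ternary tree of depth $J$. We write $|v|$ for the depth of a node $v$.
\begin{enumerate}
\item [(1)] A labelling assigns an element $u_v\in U$ to each node with $|v|<J$, and a symbol $\xi_v\in\{0,1\}^{t_{|v|}}$ to each node with $|v|\geq1$. Let $\Omega$ be the set of labellings, with the uniform measure $\mu$.
\item [(2)] A name of length $j\leq J$ is a sequence $\sigma=((S_1,\xi_1),\dots,(S_j,\xi_j))$ with $S_i\in\mathcal S$ and $\xi_i\in\{0,1\}^{t_i}$.
\item [(3)] A labelling $x$ gives each node $v$ a name $\sigma_v(x)$. The root has the empty name. If $w$ is the $i$-th child of $v$, then $\sigma_w(x)$ is $\sigma_v(x)$ followed by $(S,\xi_w)$, where $S$ is the $i$-th set containing $u_v$.
\item [(4)] The cell $C_\sigma$ is the set of labellings in which some node has the name $\sigma$.
\end{enumerate}
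\end{definition}

In a given labelling, the sets of a name determine its node. Hence each labelling lies in exactly $3^j$ cells of length $j$, and two names with the same sets but different symbols have disjoint cells. Revealing the labels from the root downwards shows that
\begin{equation}\label{eqn:cell}
\mu(C_\sigma)=\prod_{i=1}^j\nu(S_i)2^{-t_i}\geq N^{-J}2^{-(t_1+\dots+t_j)}.
\end{equation}

\begin{definition} (Selection density)
A selection density is a nonnegative function $a$ on names, with value $1$ at the empty name, such that for $|\sigma|<J$,
\begin{equation}\label{eqn:density}
a(\sigma)=\sum_S\nu(S)\,\E_\xi\,a(\sigma,(S,\xi)),
\end{equation}
where $\xi$ is uniform. For a labelling $x$, let $M_a(x)$ be the maximum, over the paths of $\Theta$ from the root to a leaf, of the sum of $a(\sigma_v(x))$ along the path.
\end{definition}

For an exact system, the indicator of the names that use only the sets of a fixed exact cover is a selection density, and $M_a=J+1$ everywhere. Far systems behave very differently.

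\begin{lemma} (Maximal inequality)\label{lem:max}
Let $C_0=240/\gamma$. For a $\gamma$-far system, every selection density $a$ and every $r>0$ satisfy
\[
\mu(M_a\geq r)\leq C_0/r.
\]
\end{lemma}
\begin{proof}
For a name $\sigma$, let $M_\sigma$ be the largest sum of $a$ along a path from a node named $\sigma$ down to a leaf, when the remaining labels of its subtree are uniform. If $|\sigma|=J$, then $M_\sigma=a(\sigma)$. Otherwise
\[
M_\sigma=a(\sigma)+\max_{S\ni u}M_{\sigma,(S,\xi_S)},
\]
where $u$ and the symbols $\xi_S$ are uniform, and the three terms of the maximum are independent given $u$. We prove by downward induction on $|\sigma|$ that, for all $r>0$,
\begin{equation}\label{eqn:ind}
\varphi(\Pr[M_\sigma\geq r])\leq C_0\,a(\sigma)/r.
\end{equation}

Put $z=a(\sigma)/r$ and $p=\Pr[M_\sigma\geq r]$. If $z\geq1/2$, then $\varphi(p)\leq5/4\leq C_0z$. If $z<1/2$ and $|\sigma|=J$, then $p=0$. In the remaining case, let
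\[
p_S=\E_\xi\Pr[M_{\sigma,(S,\xi)}\geq r-a(\sigma)].
\]
By independence, $p=\E_u[1-\prod_{S\ni u}(1-p_S)]$. We use in turn Lemma \ref{lem:step}, the convexity of $\varphi$, the induction hypothesis and Equation (\ref{eqn:density}), and obtain
\[
\varphi(p)+\frac{\gamma}{120}\varphi(p)^2\leq\sum_S\nu(S)\varphi(p_S)\leq\frac{C_0\,a(\sigma)}{r-a(\sigma)}\leq C_0z+2C_0z^2=C_0z+\frac{\gamma}{120}(C_0z)^2.
\]
Hence $\varphi(p)\leq C_0z$, which is (\ref{eqn:ind}). The lemma is the case of the empty name, since $p\leq\varphi(p)$.
\end{proof}

\section{Inapproximability of Decoding Information}\label{sec:hard}

\subsection{The graph}

Given a ternary system and an integer $J\geq3$, we set
\[
K=4J,\qquad b=J(\lceil\log N\rceil+20),\qquad t_j=K^jb\quad(0\leq j\leq J).
\]
In particular, $N^J2^{-b}\leq2^{-20J}$. Let $\Omega$ be as in Subsection \ref{subsec:options}. For $x,y\in\Omega$, possibly equal, put
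\[
w(x,y)=\sum_{j=0}^JK^{-j}\sum_{\substack{|\sigma|=j\\ x,y\in C_\sigma}}\frac1{\mu(C_\sigma)},\qquad w'(x,y)=\lceil w(x,y)\rceil.
\]
The term $j=0$ equals $1$, so $w\leq w'\leq2w$. Each row of $w$ sums to $|\Omega|\sum_j(3/K)^j$. Therefore the row sums of $w'$ lie between $(1+3/K)|\Omega|$ and $\frac73|\Omega|$, and $w'\leq2|\Omega|$.

We realize these weights by a simple graph. Let $q$ be the least power of two with $q\geq2|\Omega|$. Choose sets $F_{xy}=F_{yx}\subseteq\mathbb F_q$ of size $w'(x,y)$.

\begin{definition} (The graph of a system)
The graph $G$ has the vertex set $V=\Omega\times\mathbb F_q^2$. Distinct vertices $(x,z_1,z_2)$ and $(y,z_1',z_2')$ are adjacent if $z_1z_1'+z_2+z_2'\in F_{xy}$.
\end{definition}

The graph can be built in time polynomial in $n=|\Omega|q^2$, and counting the labels gives
\begin{equation}\label{eqn:size}
(12J)^Jb\leq\log n\leq10\,(12J)^Jb.
\end{equation}

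From now on, $\mu$ is the uniform measure on $V$. A vertex inherits the names of its labelling, and we regard cells as subsets of $V$. For a partition $\mathcal P$ of $V$, let $\mathcal P(x)$ be the part containing $x$, and define
\begin{equation}\label{eqn:Gamma}
\Gamma_j(\mathcal P)=\sum_{|\sigma|=j}\mu(C_\sigma)\sum_{A\in\mathcal P}\mu(A\mid C_\sigma)^2=\E_x\sum_{|v|=j}\mu\big(\mathcal P(x)\mid C_{\sigma_v(x)}\big).
\end{equation}
Refining $\mathcal P$ cannot increase $\Gamma_j$. For an encoding tree $T$ and $0\leq t\leq\log n$, let $\mathcal Q_t$ be the partition into the maximal markers of $\mu$-measure at most $2^{-t}$. Put
\[
\Psi(T)=\sum_{j=0}^JK^{-j}\int_0^{\log n}\Gamma_j(\mathcal Q_t)\,dt.
\]

\begin{lemma} (Decoding information of the graph)\label{lem:graph}
The graph $G$ is connected, its degrees differ by a factor of at most $3$, and every encoding tree $T$ satisfies
\[
\tfrac13\Psi(T)-3\leq\D^T(G)\leq2\Psi(T)+3.
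\]
\end{lemma}
\begin{proof}
For $c\in\mathbb F_q$, let $B_c$ be the symmetric $0,1$ matrix on $\mathbb F_q^2$ of the relation $z_1z_1'+z_2+z_2'=c$. Its rows sum to $q$. An entry of $B_c^2$ is $q$ on the diagonal, $0$ for distinct points with the same first coordinate, and $1$ otherwise. So the eigenvalues of $B_c^2$ orthogonal to the constants are $q$ and $0$. With $O$ the all-ones matrix, this means that $\|B_c-O/q\|\leq\sqrt q$. In particular, the bipartite graph of $B_c$ is connected. Since every $F_{xy}$ is nonempty, $G$ is connected.

Apart from its diagonal, the adjacency matrix $\mathbf A$ of $G$ has the blocks $\sum_{c\in F_{xy}}B_c$. Hence all degrees lie between $|\Omega|q=n/q$ and $3n/q$. The norm of a block matrix is at most the norm of the matrix of its block norms. Therefore
\[
\|\mathbf A-w'\otimes O/q\|\leq\tfrac73|\Omega|\sqrt q+1\leq3|\Omega|\sqrt q.
\]
Regarding $w'$ as a function on $V\times V$, we get for every $A\subseteq V$ that
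\[
\Big|\frac q{n^2}\,1_A^{\top}\mathbf A1_A-\frac1{n^2}\sum_{x,y\in A}w'(x,y)\Big|\leq3q^{-1/2}\mu(A).
\]
For a partition $\mathcal P$, the sum of $n^{-2}\sum_{x,y\in A}w(x,y)$ over its parts is $\Gamma=\sum_jK^{-j}\Gamma_j(\mathcal P)$. Since $n^2/q\leq\vol(V)\leq3n^2/q$,
\begin{equation}\label{eqn:compare}
\tfrac13\Gamma-3q^{-1/2}\leq\sum_{A\in\mathcal P}e(A)\leq2\Gamma+3q^{-1/2}.
\end{equation}

Replacing $\pi$ by $\mu$ in Equation (\ref{eqn:D}) changes it by at most $\log3$, and turns it into $\int_0^{\log n}\sum_{A\in\mathcal Q_t}e(A)\,dt$. We integrate (\ref{eqn:compare}). The error is $3q^{-1/2}\log n\leq1$, because $n\leq q^3$ and $q\geq2^{60}$.
\end{proof}

\subsection{An exact cover gives a good tree}

\begin{lemma} (Completeness)\label{lem:yes}
If the system is exact, then $\D^{J+1}(G)\geq Jb/4$.
\end{lemma}
\begin{proof}
Fix an exact cover, and consider the names that use only its sets. Each vertex has exactly one such name of each length. So their cells form $J$ nested partitions of $V$. Together with $V$ and the singletons, they form an encoding tree $T$ of height $J+1$.

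Let $1\leq j\leq J$ and $t\leq t_j$. By (\ref{eqn:cell}), each of these cells of length $j$ lies inside one part of $\mathcal Q_t$. Hence $\Gamma_j(\mathcal Q_t)\geq1$, and $\Psi(T)\geq\sum_{j=1}^JK^{-j}t_j=Jb$. By Lemma \ref{lem:graph}, $\D^T(G)\geq Jb/3-3\geq Jb/4$.
\end{proof}

\subsection{Every tree gives a selection density}

In this subsection, the system and the encoding tree $T$ are arbitrary. Put $\tau_0=0$, and $\tau_i=2t_{i-1}$ for $1\leq i\leq J+1$. These numbers are at most $\log n$. Since $K\geq12$,
\begin{equation}\label{eqn:tau}
\tau_i\geq t_1+\dots+t_{i-1}+b\qquad(1\leq i\leq J+1).
\end{equation}
Let $\mathcal R_i=\mathcal Q_{\tau_i}$ and $\delta=12^{-J}$.

\begin{definition} (Heavy nodes and bad vertices)
Let $1\leq i\leq J$. A node $v$ with $|v|\geq i$ is $i$-heavy for a vertex $x$ if
\[
\mu\big(\mathcal R_i(x)\mid C_{\sigma_v(x)}\big)\geq\delta.
\]
The vertex $x$ is bad if, for some $i$, it has two $i$-heavy nodes whose ancestors at depth $i$ differ. Otherwise it is good. (A node counts as its own ancestor.)
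\end{definition}

\begin{lemma} (One direction lemma)\label{lem:bad}
The bad vertices have measure at most $\delta$.
\end{lemma}
\begin{proof}
Fix $i$ and two nodes $v,v'$ of depth at least $i$ whose last common ancestor has depth $h<i$. Let $j=|v|$. Condition on all the elements of the labelling, and on the symbols along the path to $v'$. This determines $\sigma_{v'}$. At most $1/\delta$ parts $A\in\mathcal R_i$ satisfy $\mu(A\mid C_{\sigma_{v'}})\geq\delta$. If $v'$ is $i$-heavy for $x$, then $\mathcal R_i(x)$ is one of them.

Under the conditioning, the sets and the first $h$ symbols of $\sigma_v$ are fixed, and its other symbols are uniform. So $\sigma_v$ is uniform among $2^{t_{h+1}+\dots+t_j}$ names with pairwise disjoint cells. By (\ref{eqn:cell}) and (\ref{eqn:tau}), every $A\in\mathcal R_i$ satisfies
\[
\E\,\mu(A\mid C_{\sigma_v})\leq N^J2^{t_1+\dots+t_h}\mu(A)\leq N^J2^{-b}\leq2^{-20J}.
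\]
By Markov's inequality and a union bound over the parts above, $v$ and $v'$ are both $i$-heavy with probability at most $2^{-20J}\delta^{-2}$. There are at most $J9^{J+1}$ triples $(i,v,v')$, and $J9^{J+1}2^{-20J}\delta^{-2}\leq\delta$.
\end{proof}

The next lemma is the step that uses the nesting of the partitions to link different depths.

\begin{lemma} (Path lemma)\label{lem:path}
There is a selection density $a$ with values in $[0,1]$ such that
\[
\sum_{j=1}^J\Gamma_j(\mathcal R_j)\leq1+\E M_a.
\]
\end{lemma}
\begin{proof}
Let $x$ be good. Suppose that $v$ is $|v|$-heavy, that $v'$ is $|v'|$-heavy, and that $|v|\leq|v'|$. Since $\mathcal R_{|v'|}(x)\subseteq\mathcal R_{|v|}(x)$, the node $v'$ is also $|v|$-heavy. Hence $v$ is an ancestor of $v'$. So some path from the root to a leaf contains every node $v$ that is $|v|$-heavy for $x$. Choose such a path for each good vertex, and any path for each bad vertex. We say that $x$ {\it selects} the names on its path.

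Define
\[
a(\sigma)=\mu(\{x:x\text{ selects }\sigma\}\mid C_\sigma).
\]
A vertex that selects a name $\sigma$ with $|\sigma|<J$ selects exactly one of its extensions by one pair. Together with (\ref{eqn:cell}), this gives Equation (\ref{eqn:density}). So $a$ is a selection density.

Let $|\sigma|=j\geq1$. Let $h(\sigma)$ be the sum of those numbers $\mu(A\mid C_\sigma)$, $A\in\mathcal R_j$, that are at least $\delta$. Let $\beta(\sigma)$ be the fraction of bad vertices in $C_\sigma$. Every good vertex counted by $h(\sigma)$ selects $\sigma$. Thus $h(\sigma)\leq a(\sigma)+\beta(\sigma)$, and
\[
\sum_{A\in\mathcal R_j}\mu(A\mid C_\sigma)^2\leq\delta+h(\sigma)^2\leq\delta+a(\sigma)^2+3\beta(\sigma).
\]
Each vertex lies in $3^j$ cells of length $j$. By Lemma \ref{lem:bad},
\[
\Gamma_j(\mathcal R_j)\leq4\cdot3^j\delta+\sum_{|\sigma|=j}\mu(C_\sigma)a(\sigma)^2.
\]
The name $\sigma$ is selected with probability $\mu(C_\sigma)a(\sigma)$. So the last sum is the mean of $a$ at the selected name of length $j$. Summed over $j$, these means are at most $\E M_a$. The error terms sum to at most $6\cdot4^{-J}\leq1$.
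\end{proof}

\begin{lemma} (Soundness)\label{lem:no}
For every system, $\D(G)=O(Jb)$. For a $\gamma$-far system, $\D(G)=O(b\log J)$. The implied constants are absolute.
\end{lemma}
\begin{proof}
We bound $\Psi(T)$. The term $j=0$ is at most $2$, because $\Gamma_0(\mathcal Q_t)\leq2^{-t}$. For $j\geq1$, we divide the integral into three ranges.

\begin{enumerate}
\item [(i)] $t<\tau_j$. Let $1\leq i<j$. A good vertex has at most $3^{j-i}$ nodes of depth $j$ that are $i$-heavy. By (\ref{eqn:Gamma}) and Lemma \ref{lem:bad},
\[
\Gamma_j(\mathcal R_i)\leq3^{j-i}+2\cdot3^j\delta\leq2\cdot3^{j-i}.
\]
The same bound holds trivially for $i=0$. So this range contributes at most
\[
K^{-j}\sum_{i=0}^{j-1}\tau_{i+1}\cdot2\cdot3^{j-i}=4b\sum_{i=0}^{j-1}(3/K)^{j-i}\leq4b/J.
\]

\item [(ii)] $\tau_j\leq t<\tau_{j+1}$. This range contributes at most $K^{-j}\tau_{j+1}\Gamma_j(\mathcal R_j)=2b\,\Gamma_j(\mathcal R_j)$.

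\item [(iii)] $t\geq\tau_{j+1}$. By (\ref{eqn:cell}), (\ref{eqn:Gamma}) and (\ref{eqn:tau}),
\[
\Gamma_j(\mathcal Q_t)\leq3^jN^J2^{t_1+\dots+t_j-t}\leq2^{\tau_{j+1}-t}.
\]
So this range contributes at most $2K^{-j}$.
\end{enumerate}

Summing over $j$ and applying Lemma \ref{lem:path}, we get
\[
\Psi(T)\leq7b+2b\,\E M_a.
\]
We always have $M_a\leq J+1$. For a $\gamma$-far system, Lemma \ref{lem:max} gives
\[
\E M_a\leq1+\int_1^{J+1}\frac{C_0}r\,dr=1+C_0\ln(J+1).
\]
Both claims now follow from Lemma \ref{lem:graph}.
\end{proof}

\subsection{The main theorem}

\begin{theorem} (Inapproximability of decoding information)\label{thm:hard}
There are absolute constants $C,c>0$ such that the following hold, even for connected simple graphs whose degrees differ by a factor of at most $3$.
\begin{enumerate}
\item [(1)] For every sufficiently large fixed $k$, it is NP-hard, given $G$ and $B$, to distinguish
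\[
\D^k(G)\geq B\qquad\text{from}\qquad\D(G)\leq\frac{C\log k}{k}\,B.
\]
\item [(2)] Unless ${\rm P}={\rm NP}$, the decoding information has no constant factor approximation.
\item [(3)] Unless ${\rm NP}\subseteq{\rm DTIME}(n^{O(\log n)})$, it has no approximation whose ratio, for all large $n$, is at most
\[
\frac{c\log\log n}{(\log\log\log n)^2}.
\]
\end{enumerate}
\end{theorem}
\begin{proof}
For (1). Take $J=k-1$ and $B=Jb/4$. By (\ref{eqn:size}), the graph has size polynomial in $N$. Apply Lemmas \ref{lem:pcp}, \ref{lem:yes} and \ref{lem:no}.

For (2). Take $k$ large in (1). The value of a given tree can be computed to any fixed accuracy in polynomial time, so an approximation would distinguish the two cases.

For (3). Take $J=\lfloor\log\log N/(2\log\log\log N)\rfloor$. For large $N$, (\ref{eqn:size}) gives $\log N\leq\log n\leq\log^2N$. Hence the reduction, followed by any polynomial time algorithm, runs in time $N^{O(\log N)}$. Also $\log\log n=\Theta(\log\log N)$. The gap between Lemmas \ref{lem:yes} and \ref{lem:no} is $\Omega(J/\log J)$, which has the stated order.
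\end{proof}

By Lemma \ref{lem:no}, (\ref{eqn:L}) and (\ref{eqn:size}), all our graphs have $\rho(G)=O(J(12J)^{-J})$. This justifies the remark in Section \ref{sec:int} that their structural entropy is easy to approximate.

\section{Compressible Graphs: A Spectral Characterization and an Algorithm}\label{sec:spectral}

Arora, Barak and Steurer \cite{ABS2010} showed that many large eigenvalues force a small set that retains the random walk. Steurer \cite{St2010} treated small retention probabilities, and Oveis Gharan and Trevisan \cite{OT2012} treated irregular graphs. We use their method. A single set may carry a negligible share of the edges, so we need a robust form of their hypothesis.

Norms and inner products in this section are taken with respect to $\pi$. Let $P$ be the random walk operator, so that $e(A)=\langle1_A,P1_A\rangle$. For $R\subseteq V$, let $P_R$ be its principal submatrix on $R$.

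\subsection{Rich graphs}

\begin{definition} (Rich graph)
Let $t>0$ and $0<\eta\leq1/2$. The graph $G$ is $(t,\eta)$-rich if, for every $R\subseteq V$ with $\pi(R)\geq1-\eta$, the matrix $P_R$ has at least $2^t$ eigenvalues that are at least $\eta$.
\end{definition}

Richness is preserved when $t$ or $\eta$ is decreased.

\begin{lemma} (Decodable graphs are rich)\label{lem:rich}
Let $D=\D(G)\geq112$. Then $G$ is $(t,\eta)$-rich for some $t$ and $\eta$ with
\[
D/8\leq t\leq L/2,\qquad\log(1/\eta)\leq28\,t/D.
\]
\end{lemma}
\begin{proof}
Let $T$ be optimal. Some $r\geq D/4$ has $s_T(r)\geq2^{-2r/D}$. Otherwise Equation (\ref{eqn:D}) would give $D\leq D/4+D/(2\ln2)<D$. Clearly $r\leq L$. Put $t=r/2$ and $\eta=2^{-2r/D}/8$. Then $\log(1/\eta)\leq14r/D=28t/D$.

There are disjoint sets $A$ with $\pi(A)\leq2^{-r}$ and $\sum e(A)\geq8\eta$. Let $\pi(R)\geq1-\eta$, and replace each $A$ by $A\cap R$. Now $\sum e(A)\geq6\eta$. The nonempty sets with $e(A)\geq2\eta\pi(A)$ contribute at least $4\eta$, so their number $m$ is at least $4\eta2^r$.

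Their normalized indicators are orthonormal. By Ky Fan's maximum principle, the $m$ largest eigenvalues of $P_R$ sum to at least $2\eta m$. No eigenvalue exceeds $1$, so at least $\eta m$ of them are at least $\eta$. Finally, $\eta m\geq\eta^22^r\geq2^t$.
\end{proof}

\subsection{The algorithm}

The {\it score} of a nonempty set $A$ is $\frac{e(A)}{\pi(A)}\lfloor\log(1/\pi(A))\rfloor$. The algorithm has no parameters, and proceeds as follows.

\begin{enumerate}
\item Set $R=V$.
\item For each $x\in R$, let $f_i=P_R^{\,i}1_x/\pi(x)$. For each integer $0\leq i<L$ with $f_{i+1}\neq0$, form
\[
g=\frac{f_i}{\|f_i\|_2}+\frac{f_{i+1}}{\|f_{i+1}\|_2}.
\]
The candidates are the nonempty sets $\{g>s\}$, $s\geq0$.
\item If there is a candidate, make one of highest score a part, delete it from $R$, and return to step 2. Otherwise, split $R$ into singletons and output the partition.
\end{enumerate}

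There are at most $n$ rounds, each with at most $n^2\lceil L\rceil$ candidates. So the running time is polynomial.

\begin{lemma} (Rich graphs are efficiently decodable)\label{lem:alg}
Let $G$ be $(t,\eta)$-rich with $t\geq4\log(1/\eta)$, and put $\theta=\eta^{4L/t}$. Then the output decodes at least
\[
\frac{\eta\theta^2}{16}\Big(\frac t4-\log\frac8\theta\Big).
\]
\end{lemma}
\begin{proof}
We may assume that the bound is positive. Consider a round with $\pi(R)\geq1-\eta$. Let $k=\lfloor t/(4\log(1/\eta))\rfloor$, so that $t/(8\log(1/\eta))\leq k\leq L$. We have
\[
\sum_{x\in R}\pi(x)\,\big\|P_R^k1_x/\pi(x)\big\|_2^2=\operatorname{tr}P_R^{2k}\geq2^t\eta^{2k}\geq2^{t/2}.
\]
So some $x$ has $\|f_k\|_2\geq2^{t/4}$. The norms $\|f_i\|_2$ do not increase, and $\|f_0\|_2\leq2^{L/2}$. Hence some $i<k$ has
\[
\|f_{i+1}\|_2/\|f_i\|_2\geq2^{-L/(2k)}\geq\theta.
\]
All $f_i$ are nonnegative with $\|f_i\|_1\leq1$. Therefore the corresponding $g$, extended by zero outside $R$, satisfies
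\[
\E[g(X)g(Y)]\geq2\theta,\qquad\|g\|_2^2\leq4,\qquad\|g\|_1\leq2\cdot2^{-t/4}.
\]

Since $\E\max(g(X),g(Y))^2\leq8$, the Cauchy--Schwarz inequality gives $\E\min(g(X),g(Y))^2\geq\theta^2/2$. For $A_s=\{g^2>s\}$, it follows that
\[
\int_{\theta^2/4}^\infty e(A_s)\,ds\geq\frac{\theta^2}4,\qquad\int_0^\infty\pi(A_s)\,ds\leq4.
\]
So some nonempty $A_s$ with $s\geq\theta^2/4$ has $e(A_s)\geq\theta^2\pi(A_s)/16$. By Markov's inequality, $\pi(A_s)\leq(4/\theta)2^{-t/4}$.

The part chosen in this round thus has score at least $\frac{\theta^2}{16}(\frac t4-\log\frac8\theta)$. The parts chosen in such rounds have total measure more than $\eta$. The lemma follows.
\end{proof}

\begin{theorem} (Approximation of decoding information)\label{thm:alg}
Given a connected simple graph $G$, one can find in polynomial time a tree $T$ of height at most $2$ with
\[
\D^T(G)\geq\max\big\{\tfrac1{16},\ 2^{-500/\rho(G)}\,\D(G)\big\}.
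\]
This is an $O(\log n/\log\log n)$-approximation.
\end{theorem}
\begin{proof}
Take the better of the output above and the partition of Proposition \ref{pro:flat}(1). Write $D=\D(G)$ and $\rho=\rho(G)\leq1$. If $D<2^{14}/\rho$, then $1/16\geq2^{-19/\rho}D$, and we are done.

Otherwise, take $t$ and $\eta$ from Lemma \ref{lem:rich}. They satisfy $t\geq4\log(1/\eta)$. By (\ref{eqn:L}), $L/D\leq2/\rho$. Hence $\log(1/\eta)\leq28/\rho$ and $\log(1/\theta)\leq224/\rho$. By Lemma \ref{lem:alg},
\[
\D^T(G)\geq2^{-480/\rho}\,(D/32-227/\rho)\geq2^{-486/\rho}D.
\]

The approximation ratio is therefore at most $\min\{16\rho\log n,\,2^{500/\rho}\}$. The first term is $O(\log n/\log\log n)$ if $\rho\leq1000/\log\log n$. The second is at most $\sqrt{\log n}$ otherwise.
\end{proof}

\begin{theorem} (Characterization of compressible graphs)\label{thm:char}
For a sequence of connected simple graphs $G_i$ with $n_i\to\infty$ vertices, the following are equivalent:
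\begin{enumerate}
\item [(1)] $\liminf_i\rho(G_i)>0$.
\item [(2)] For some $\epsilon\in(0,1/2]$ and all large $i$, the graph $G_i$ is $(\epsilon\log n_i,\epsilon)$-rich.
\item [(3)] $\liminf_i\rho_2(G_i)>0$.
\end{enumerate}
\end{theorem}
\begin{proof}
By (\ref{eqn:L}), the quantities $L$, $\HH^1$ and $\log n$ agree within a factor of $2$. Under (1), Lemma \ref{lem:rich} gives $t=\Omega(\log n_i)$ and $\eta=\Omega(1)$, which is (2). Under (2), Lemma \ref{lem:alg} applies with $\theta\geq\epsilon^{8/\epsilon}$ and gives $\D^2(G_i)=\Omega(\log n_i)$, which is (3). Finally, (3) implies (1) by definition.
\end{proof}

\section{Low-Dimensional Data Spaces Attain Shannon's Limit}\label{sec:geo}

In \cite{L2020}, a data space is built by keeping the most similar pairs of points. If similarity decreases with Euclidean distance, this gives a {\it threshold graph}: the vertices are points of $\mathbb R^\ell$, and two distinct points are adjacent when their distance is at most a given number.

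For arbitrary lossless codes, Shannon's measure of what knowing $X$ saves in describing $Y$ is the mutual information
\[
I(G)=I(X;Y)=\E\log\frac{\vol(V)}{d_Xd_Y}.
\]
We show that on threshold graphs a randomly shifted dyadic tree, as used by Arora \cite{A1998}, nearly attains it.

\begin{theorem} (Decoding information and mutual information)\label{thm:geo}
Every connected threshold graph $G$ in $\mathbb R^\ell$ satisfies
\[
|\D(G)-I(G)|=O(\ell\log(\ell+1)).
\]
Given the points, one can sample in polynomial time a tree $T$ with $\E\,\D^T(G)\geq I(G)-O(\ell\log(\ell+1))$.
\end{theorem}
\begin{proof}
Scale the threshold to $1$. The points in a cube $Q$ of integer side $s$ are covered by $(s\ell)^\ell$ cubes of side $1/\ell$, each of which spans a clique. The sum of $1/d_x$ over a clique is at most $2$. Hence
\begin{equation}\label{eqn:cube}
\sum_{x\in Q}1/d_x\leq2(s\ell)^\ell.
\end{equation}
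For any tree, the symmetry of $(X,Y)$ gives $\D^T(G)-I(G)=\E\log Z$, where $Z=d_X^2/\vol(X\vee Y)$.

For the upper bound. Fix $X=x$ and $z\geq1$. The neighbors of $x$ lie in a cube of side $3$. So (\ref{eqn:cube}) gives $\E[d_x/d_Y]\leq2(3\ell)^\ell$, and $\Pr[d_Y<d_x/z]\leq2(3\ell)^\ell/z$. If $Z\geq z^2$, then $Y$ lies in the largest marker containing $x$ with volume at most $d_x^2/z^2$. This marker has at most $d_x/z$ vertices of degree at least $d_x/z$. Therefore $\Pr[Z\geq z^2]\leq3(3\ell)^\ell/z$, and $\E\log Z\leq O(\ell\log(\ell+1))$.

For the lower bound. Let $h=\lceil\log n\rceil$. Since $G$ is connected, $V$ lies in a cube of side $2^h$. Shift the dyadic grid by a uniform vector of $\{0,\dots,2^h-1\}^\ell$. For $0\leq i<h$, let $Q_i(x)$ be the set of points in the half-open grid cube of side $2^i$ containing $x$, and let $Q_h(x)=V$. These sets and the singletons form the tree $T$.

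By (\ref{eqn:cube}), $\E[\vol(Q_i(X))/d_X^2]\leq2(2^i\ell)^\ell$. Thus the variable
\[
W=\sum_{i=0}^h\frac{\vol(Q_i(X))}{2^{i+2}(2^i\ell)^\ell\,d_X^2}
\]
has $\E W\leq1$, and so $\E\log W\leq0$. Let $\iota$ be the least $i$ with $Y\in Q_i(X)$. Keeping only the term $i=\iota$ gives
\[
\log(1/Z)\leq\log W+2+\ell\log\ell+(\ell+1)\iota.
\]
Each coordinate separates $X$ from $Y$ at level $i$ with probability at most $2^{-i}$. Hence $\Pr[\iota>i]\leq\ell2^{-i}$, and $\E\iota\leq\log\ell+3$. The theorem follows.
\end{proof}

\section{Theoretical Limitations of the Results}\label{sec:limits}

\begin{enumerate}
\item We do not determine the best approximation ratio. Under the assumption of Theorem \ref{thm:hard}(3), it lies between $(\log\log n)^{1-o(1)}$ and $O(\log n/\log\log n)$.

\item Our lower bounds are close to all that nesting can give. By Proposition \ref{pro:flat}, a constant factor for partitions would give ratio $O(k)$ at height $k$, and $O(\log\log n)$ in general. So a lower bound of larger order would also rule out a constant factor for $\D^2$.

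\item Theorem \ref{thm:hard} needs large $k$. It says nothing about the heights $2$ and $3$ that are common in applications.

\item The constant in Theorem \ref{thm:alg} is large, and we make no practical claim for that algorithm.
\end{enumerate}

\section{Conclusions and Discussion}\label{sec:con}

We have shown that, unless ${\rm P}={\rm NP}$, no efficient encoding tree method gains a fixed fraction of the decodable information of every graph. The obstruction is the hierarchy itself: the clusters at each scale are explicit in our reduction, and the difficulty is to choose them consistently across scales.

A guarantee for the learning model of \cite{L2020} must therefore rest on an assumption about the data. We have given two such assumptions. A compressing ratio bounded away from zero gives a constant factor, and a threshold graph of bounded dimension gives a constant additive error.

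Two questions seem the most important to us:
\begin{enumerate}
\item [(1)] Is $\D^2$ NP-hard to approximate within every constant?
\item [(2)] Can the loss $2^{O(1/\rho)}$ in Theorem \ref{thm:alg} be made polynomial in $1/\rho$? This would give an approximation ratio of $O((\log n)^{1-c})$ for some $c>0$.
\end{enumerate}

\end{document}
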